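# A Short Proof of the Finite-Sample Rate Theorem for Information Geometric Optimization with Isotropic Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Uchida, Shirakawa, and Akimoto on information geometric optimization (IGO) with finitely many samples on the sphere function. The theorem determines when the squared distance to the optimum and the variance parameter have the same expected rate of decrease. The original argument relies on the covariance matrix of the estimated natural gradient on a general quadratic function. We avoid this matrix by conditioning on the length of the Gaussian step, after which three chi-squared moments suffice. We then write the rate of the squared distance as a constant plus two squares. The learning-rate conditions, both for decrease and for agreement of the two rates, follow from this identity without case distinctions. All dimensions and sample sizes are covered, with the original constants.

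## CCS CONCEPTS

• **Theory of computation → Theory of randomized search heuristics**

## KEYWORDS

Information Geometric Optimization, Finite Samples, Spherical Symmetry, Sum of Squares

## 1 INTRODUCTION

Information geometric optimization (IGO) [9] minimizes a black-box function by moving a sampling distribution along an estimated natural gradient. The user chooses a sample size and learning rates, and one would like to know which choices are compatible.

Analyses with the exact natural gradient [1, 2, 5] leave out the sampling noise. Uchida, Shirakawa, and Akimoto [10] included this noise for isotropic Gaussian distributions on the sphere function. They computed the expected one-step rates of the variance and of the squared distance to the optimum, and determined when the latter decreases [10, Theorems 3.3 and 3.4]. Their main theorem characterizes the learning rates and states for which the two rates agree [10, Theorem 4.1]. They later extended the analysis to convex quadratic functions [11]. A different setting, with quantile-based weights and full covariance adaptation, is studied in [8].

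The proof in [10] has two stages. The first takes the trace of a covariance matrix that involves sixth-order Gaussian moments. The formula for this matrix is stated there without proof, as Lemma 3.2. The second stage examines discriminants, discards the branches with negative roots, and solves the remaining inequalities for the learning rates. Related gradient variances have been computed by coordinatewise expansion [3] and by Isserlis' formula for products of quadratic forms [6]. The variance on the sphere function also appears in [12, Example 2].

This paper shortens both stages. The first becomes three one-line conditional expectations, and the second becomes the identity (12). Separating the length of an isotropic vector from its direction is a classical device [4], also familiar in the theory of evolution strategies [7]. Identity (12) is an exact form of a lower bound that Uchida et al. note after their proof [10, (56)–(57)]. The theorems are theirs, and our contribution is the shorter derivation, which assumes no result from the works cited.

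Section 2 defines the algorithm. Section 3 computes the rates, and Section 4 proves the main theorem. Section 5 compares the two proofs, and Section 6 concludes.

## 2 INFORMATION GEOMETRIC OPTIMIZATION

Fix a dimension $d\ge1$, a sample size $n\ge1$, and learning rate coefficients $c_m,c_\beta>0$. The objective is $f(x)=\|x\|^2$ on $\mathbb R^d$. Given a mean $m^t$ and a variance $\beta^t>0$, the algorithm of [10] draws independent samples $x_1,\dots,x_n\sim\mathcal N(m^t,\beta^t\mathrm I_d)$ and sets

$$
\begin{aligned}
m^{t+1}&=m^t-\frac{c_m}{2\beta^t}\cdot\frac1n\sum_{i=1}^n f(x_i)(x_i-m^t),\\
\beta^{t+1}&=\beta^t-\frac{c_\beta}{2\beta^t}\cdot\frac1n\sum_{i=1}^n f(x_i)\left(\frac{\|x_i-m^t\|^2}{d}-\beta^t\right).
\end{aligned}\tag{1}
$$

We study one step from a fixed state $(m^t,\beta^t)$. We take $m^t\ne0$, as is needed to define the rate of the squared distance. The ratio and this rate are

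$$
r=\frac{\|m^t\|^2}{\beta^t}>0,\qquad \rho=\frac{\mathbb E[\|m^{t+1}\|^2]}{\|m^t\|^2}.
$$

The results involve the constants

$$
\begin{aligned}
P&=d\sqrt{(d+2)(d+4)}, & M&=2n\left(\frac2{c_m}-1\right)-(d^2+4d+2),\\
s&=d^2+4d+2+P+2n, & \gamma&=\frac{2n}{s}.
\end{aligned}\tag{2}
$$

Here $M$ and $s$ are the quantities $M(d,n)$ and $s(d,n)$ of [10]. A condition that contains a square root includes the requirement that the root be real.

## 3 CONVERGENCE ANALYSIS

### 3.1 Moments of a Single Sample

Let $z\sim\mathcal N(0,\mathrm I_d)$ and $Q=\|z\|^2$. Differentiating $\mathbb E[e^{\tau Q}]=(1-2\tau)^{-d/2}$ at $\tau=0$ gives the chi-squared moments

$$
\mathbb E[Q]=d,\qquad \mathbb E[Q^2]=d(d+2),\qquad \mathbb E[Q^3]=d(d+2)(d+4).\tag{3}
$$

Sign changes and permutations of the coordinates preserve both $Q$ and the law of $z$. Given $Q$, therefore, each $z_j$ and each $z_jz_k$ with $j\neq k$ has mean zero, and the $d$ squares $z_j^2$ have equal means. That is,

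$$
\mathbb E[z\mid Q]=0,\qquad \mathbb E[zz^{\mathrm T}\mid Q]=\frac Qd\,\mathrm I_d.\tag{4}
$$

**Lemma 3.1.** *Let $a\in\mathbb R^d$ satisfy $\|a\|^2=r$, and let $Y=\|a+z\|^2$. Then*

$$
\mathbb E[Yz]=2a,\qquad \mathbb E[Y(Q/d-1)]=2,\qquad \mathbb E[\|Yz\|^2]=dr^2+2(d+2)^2r+d(d+2)(d+4).\tag{5}
$$

*Proof.* Since $Y=(r+Q)+2a^{\mathrm T}z$, equation (4) gives

$$
\mathbb E[Yz\mid Q]=\frac{2Q}{d}\,a,\qquad \mathbb E[Y\mid Q]=r+Q,\qquad \mathbb E[Y^2\mid Q]=(r+Q)^2+\frac{4rQ}{d}.
$$

Multiply these by $1$, $Q/d-1$, and $Q$, respectively, and take expectations using (3). The first gives $2a$, and the second gives $(d+2)-d=2$. The third gives

$$
r^2\,\mathbb E[Q]+\left(2+\frac4d\right)r\,\mathbb E[Q^2]+\mathbb E[Q^3],
$$

which is the last expression in (5). □

### 3.2 Rates of the Finite Sample Algorithm

**Theorem 3.2** ([10, Theorem 3.3 and the first part of Theorem 3.4]). *The update (1) satisfies*

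$$
\frac{\mathbb E[\beta^{t+1}]}{\beta^t}=1-c_\beta,\qquad \rho=(1-c_m)^2+\frac{c_m^2}{4n}K,\tag{6}
$$

*where*

$$
K=dr+2(d^2+4d+2)+\frac{d(d+2)(d+4)}{r}.\tag{7}
$$

*Proof.* Put $a=m^t/\sqrt{\beta^t}$ and write $x_i=\sqrt{\beta^t}\,(a+z^{(i)})$, with independent standard normal vectors $z^{(i)}$. With $Q_i=\|z^{(i)}\|^2$ and $Y_i=\|a+z^{(i)}\|^2$, the update becomes

$$
\frac{\beta^{t+1}}{\beta^t}=1-\frac{c_\beta}{2n}\sum_{i=1}^nY_i\left(\frac{Q_i}{d}-1\right),\tag{8}
$$

$$
\frac{m^{t+1}}{\sqrt{\beta^t}}=a-\frac{c_m}{2n}\sum_{i=1}^nY_iz^{(i)}.\tag{9}
$$

By Lemma 3.1, the mean of (8) is $1-c_\beta$ and the mean of (9) is $(1-c_m)a$. Since variances of independent summands add,

$$
\frac{\mathbb E[\|m^{t+1}\|^2]}{\beta^t}=(1-c_m)^2r+\frac{c_m^2}{4n}\left(\mathbb E[\|Yz\|^2]-4r\right).\tag{10}
$$

By (5), the last bracket equals $rK$. Dividing by $r$ gives (6). □

The remaining results follow from two ways of writing (6). The first locates the ratio, and the second constrains the learning rates.

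**Lemma 3.3.** *With $y=dr$,*

$$
\rho=1+\frac{c_m^2}{4n}\left(y+\frac{P^2}{y}-2M\right)\tag{11}
$$

*and*

$$
\boxed{\ \rho=1-\gamma+\frac{(c_m-\gamma)^2}{\gamma}+\frac{c_m^2\,(y-P)^2}{4ny}\ }\tag{12}
$$

*As $r$ ranges over $(0,\infty)$, the set of values of $\rho$ is exactly $[\rho_{\min},\infty)$, where*

$$
\rho_{\min}=1-\gamma+\frac{(c_m-\gamma)^2}{\gamma}.
$$

*Proof.* By (6), we have $\rho-1=\frac{c_m^2}{4n}\bigl(K-4n(2/c_m-1)\bigr)$. Substituting $K=y+P^2/y+2(d^2+4d+2)$ gives (11).

To obtain (12), insert $y+P^2/y=2P+(y-P)^2/y$ into (11) and use

$$
\frac{c_m^2}{2n}(P-M)=\frac{c_m^2}{2n}\left(s-\frac{4n}{c_m}\right)=\frac{(c_m-\gamma)^2}{\gamma}-\gamma .
$$

The last term of (12) is continuous, nonnegative, and unbounded on $y>0$, and it vanishes at $y=P$. This gives the range. □

**Theorem 3.4** ([10, second part of Theorem 3.4]). *We have $\rho<1$ if and only if*

$$
\frac{M-\sqrt{M^2-P^2}}{d}<r<\frac{M+\sqrt{M^2-P^2}}{d}\tag{13}
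$$

*and*

$$
0<c_m<\frac{4n}{s}.\tag{14}
$$

*Moreover, (14) holds exactly when some ratio $r>0$ satisfies (13).*

*Proof.* By (11) and $y>0$, the inequality $\rho<1$ is equivalent to $(y-M)^2<M^2-P^2$, which is (13). By Lemma 3.3, some $r>0$ satisfies this inequality if and only if $\rho_{\min}<1$. This says $(c_m-\gamma)^2<\gamma^2$, which is (14). □

## 4 STABLE VALUE OF THE RATIO

We now prove the main theorem by applying the same argument at the level $1-c_\beta$.

**Theorem 4.1** ([10, Theorem 4.1]). *Let $B=M-2nc_\beta/c_m^2$. The update (1) satisfies*

$$
\frac{\mathbb E[\|m^{t+1}\|^2]}{\|m^t\|^2}=\frac{\mathbb E[\beta^{t+1}]}{\beta^t}=1-c_\beta<1\tag{15}
$$

*if and only if all of the following hold:*

$$
0<c_\beta\le\frac{2n}{s},\tag{16}
$$

$$
\frac{2n-\sqrt{4n^2-2nc_\beta s}}{s}\le c_m\le\frac{2n+\sqrt{4n^2-2nc_\beta s}}{s},\tag{17}
$$

$$
\frac{\|m^t\|^2}{\beta^t}=\frac{B\pm\sqrt{B^2-d^2(d+2)(d+4)}}{d}.\tag{18}
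$$

*Moreover, under (16) and (17), both values in (18) are real and positive.*

*Proof.* By (6) and $c_\beta>0$, statement (15) is equivalent to $\rho=1-c_\beta$. By (11), this equation is $y+P^2/y=2B$. Equivalently, $(y-B)^2=B^2-P^2$, which is (18).

By Lemma 3.3, the equation has a solution $r>0$ if and only if $\rho_{\min}\le1-c_\beta$, that is,

$$
(c_m-\gamma)^2\le\gamma(\gamma-c_\beta).\tag{19}
$$

This says that $c_\beta\le\gamma$ and $|c_m-\gamma|\le\sqrt{\gamma(\gamma-c_\beta)}$. Since $\gamma=2n/s$, these are (16) and (17). Thus (15) implies (16)–(18), and (18) implies (15).

Finally, under (16) and (17), we have just shown that $y^2-2By+P^2$ has a positive root. The product of its roots is $P^2>0$, so the other root is positive too. □

The smaller value in (18) is the one proposed in [10] as the stable value of the ratio.

## 5 FURTHER DISCUSSION

The following table compares the two proofs.

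| Step | Proof in [10] | Present proof |
|---|---|---|
| Mean of the update | Unbiasedness and the exact natural gradient | Lemma 3.1 |
| Second moment | Trace of a covariance matrix for a general quadratic, stated without proof | The same lemma, by one scalar conditional expectation |
| Learning rates for decrease | Discriminant, two sign branches, then an inequality in $c_m$ | $\rho_{\min}<1$ |
| Learning rates for equal rates | Discriminant, two sign branches, then a further quadratic inequality left to the reader | $\rho_{\min}\le1-c_\beta$ |

Both proofs obtain (18) from the same quadratic equation. The general covariance formula of [10] contains more information than Lemma 3.1, but the theorems on the sphere function do not need it. The table concerns [10] only, as we did not have access to the text of the extension [11].

Identity (12) also explains the constants. It expresses the rate as the best possible value $1-\gamma$, plus a penalty for $c_m\ne\gamma$, plus a penalty for $r\ne\sqrt{(d+2)(d+4)}$. Condition (16) says that the variance must not shrink faster than this best rate. Condition (17) says that the first penalty is at most the slack $\gamma-c_\beta$. Condition (18) says that the second penalty equals what is left of that slack.

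Like the original theorems, the results above concern the expectation after one step. The long-term stability of the ratio is supported in [10] by a heuristic argument and simulations. It is not part of Theorem 4.1, and we make no claim about it.

## 6 CONCLUSION

We have proved Theorems 3.3, 3.4, and 4.1 of [10] directly from the update rule. The probabilistic input is coordinate symmetry and three chi-squared moments. After that, one sum-of-squares identity gives every condition on the learning rates, and the two conditions of the main theorem reduce to the single inequality (19).
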